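# Noisier Sensors Can Help: Minimax Rate-Constrained Estimation When Sensors Share an Unknown Noise Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the estimation of a scalar by sensors that may send $B$ bits in total, with message lengths fixed in advance. The observations lie in $[-W,W]$, and the noises are independent with known standard deviations $\sigma_1\le\dots\le\sigma_N\le W/8$. Sensors of the same type have the same unknown noise law up to scale. For $B$ at least a constant multiple of $\log(W/\sigma_1)$, we determine the minimax mean square error (MSE) within universal constant factors, for every variance profile and every partition into types, with and without feedback. Its reciprocal is a sum of two terms. The first counts the precisions of single sensors, each of which may require many bits. The second counts $(1/\sigma_k-1/\sigma_l)^2$ over pairs of the same type, at four bits per pair. Consequently, selecting the least noisy sensors can lose an unbounded factor, whatever the quantizers and the fusion rule. In a network of $2B$ identical sensors with noise level $\sigma\le W/64$ and no feedback, doubling the noise of half the sensors *reduces* the minimax MSE by a factor of order $\log\min\{W/\sigma,B\}$.

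## I. INTRODUCTION

The nodes of a wireless sensor network report over a common channel, so the fusion center receives a limited number of bits in total. The designer must choose which sensors report and how finely each one quantizes. When the sensors differ only in their noise levels, the first choice seems obvious: use the least noisy ones.

Estimation with unknown noise laws has been studied in [1]–[4]. The work of [2] introduced universal one-bit schemes, and [3], [4] matched each message length to the local signal to noise ratio (SNR). Li and AlRegib [1] imposed a total budget. Their algorithm activates the least noisy sensors, with a number of bits logarithmic in the SNR for each, and comes within a factor 2.2872 of their lower bound for probabilistic quantization with linear fusion.

For identically distributed Gaussian noise, a constant number of bits per sensor suffices after localization [5]. For identically distributed noise with only a variance bound, Lau and Scarlett [6] proved that one-bit messages must lose a logarithmic factor, even with feedback. Their rate is also attainable without feedback [7], [8].

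These results leave open a natural heterogeneous model, in which the noises of sensors of one type are scaled copies of a single unknown law. We solve this model up to constants. Specifically, (i) we give an algorithm in which unequal noise levels remove the logarithmic cost, and (ii) we prove a matching lower bound for all bit allocations, quantizers and fusion rules. It follows that the benchmark of [1] can be beaten by a factor of order $\log(W/\sigma_1)$, even for arbitrarily large budgets, and by no more. Achieving this can require sensors that [1] discards.

Several ingredients come from earlier work. Differencing two observations to symmetrize their errors is classical in regression [9], [10]. Phase encoding for unknown noise appears in [11]. We use modulo quantization with side information as in [12], localization followed by refinement as in [5], [6], and geometric quantization levels as in [6], [13]. The logarithm in our lower bound has the same origin as that of [6], a variance spread over many dyadic scales. Our entropy argument resembles the one-way lower bound for the greater-than function [14]. The new contribution is the pair term, together with the proof that singles and pairs account for all the available information.

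Section II sets up the problem. Section III treats estimation from single sensors, and Section IV proves the upper and lower bounds for heterogeneous networks. Section V gives examples, and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

Logarithms are in base 2. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

Sensor $k$ observes
$$x_k=\theta+\sigma_kz_k,\qquad 0<\sigma_1\le\dots\le\sigma_N\le W/8 .$$
The $z_k$ are independent, with mean 0 and variance 1. The sensors are partitioned into *types*, and the $z_k$ of one type have the same law. The partition, $W$ and the $\sigma_k$ are known. The parameter and the laws are unknown, and we call them *admissible* if $|x_k|\le W$ almost surely for every $k$. If each sensor is its own type, no relation between the laws is assumed.

A *scheme* fixes integers $b_k\ge0$ with $\sum_kb_k\le B$, where $B\ge8$. Sensor $k$ is *active* if $b_k\ge1$, and it then sends one $b_k$-bit message.

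- *Without feedback*, the message depends on $x_k$ and on private and shared randomness.
- *With feedback*, the sensors transmit in a fixed order, and each also knows all earlier messages at no cost.

The fusion rule is arbitrary. We write $\mathrm{MSE}^*(B)$ for the infimum over schemes of the worst admissible value of $E(\hat\theta-\theta)^2$.

Put $a_k=1/\sigma_k$ and $I_S=\sum_{k\in S}a_k^2$. The best linear unbiased estimator (BLUE) from the unquantized observations in $S$ has MSE $1/I_S$. Let $R_k\ge 8$ be $W$ divided by the largest noise level in the type of $k$. Admissibility implies $|z_k|\le2R_k$.

**Definition 1.** Let $\ell_k=\log\min\{R_k,B\}$. The *price* of sensor $k$ is $c_k=\ell_k$ without feedback and $c_k=\log\ell_k$ with feedback. Define
$$A(B)=\max\Big\{I_S:\ \sum_{k\in S}c_k\le B\Big\},\qquad D(B)=\max_P\sum_{(k,l)\in P}(a_k-a_l)^2,$$
where $P$ ranges over families of at most $B/2$ disjoint pairs, each consisting of two sensors of the same type.

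Theorems 1 and 2 below show that there is a universal $C_0$ such that, in both settings,
$$\boxed{\ \mathrm{MSE}^*(B)\asymp\frac1{A(B)+D(B)}\qquad\text{whenever }B\ge C_0\log(W/\sigma_1).\ }\tag{1}$$

For comparison, the algorithm of [1] gives sensor $k$ the rate $b_k^{opt}$ that minimizes the equivalent 1-bit MSE function
$$g(\sigma_k^2,b)=b\big(\sigma_k^2+W^2/(2^b-1)^2\big).$$
It activates the first $K^{opt}$ sensors, as many as the budget allows. The lower bound of [1] is $E_0=(\sum_{k\le K^{opt}}a_k^2)^{-1}$.

With $\lambda=\log(W/\sigma_k)\ge3$, the choice $b=\lceil\lambda\rceil+1$ gives $g\le2\sigma_k^2(\lambda+2)$. Each of the two terms of $g$ obeys this bound at the minimizer. Hence $\lambda-\frac12\log(2\lambda+4)\le b_k^{opt}\le2\lambda+4$, and
$$b_k^{opt}\asymp\log(W/\sigma_k).\tag{2}$$

## III. DISTRIBUTED ESTIMATION FROM SINGLE SENSORS

Let $q_k$ be the unbiased random rounding of $a_kx_k$ to a neighboring integer. The errors $v_k=q_k-a_k\theta$ are independent and centered, with $Ev_k^2\le5/4$ and $|v_k|<3R_k$. Sending $q_k$ in full takes $O(\log(W/\sigma_1))$ bits.

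Suppose that the fusion center has a pilot estimate $\tilde\theta$ with error $e=\tilde\theta-\theta$. The *single-sensor procedure* for a nonempty set $S$ and integer moduli $M_k$ is as follows.

1) Each sensor $k\in S$ sends $q_k\bmod M_k$.
2) The fusion center finds the integer $\hat q_k$ in that residue class nearest to $a_k\tilde\theta$, and outputs $\hat\theta=\sum_{k\in S}a_k\hat q_k/I_S$.

**Lemma 1.** *Suppose that each $k\in S$ satisfies $M_k\ge|S|$ or $M_k\ge12R_k$. Let $0<\rho\le\min_{k\in S}M_k\sigma_k/4$. Then*
$$E(\hat\theta-\theta)^2\lesssim 1/I_S+E\big[e^2\,\mathbf 1\{|e|\ge\rho\}\big].$$
*If, in addition, the sensors know $\tilde\theta$, and $M_k\ge8$ and $Ee^2\lesssim\sigma_k^2$ for all $k\in S$, then $O(\log\log M_k)$ bits from sensor $k$ suffice for the same bound.*

*Proof:* If $|v_k-a_ke|<M_k/2$, then $\hat q_k=q_k$. Otherwise $\max\{|v_k|,a_k|e|\}\ge M_k/4$, and the choice of the nearest integer gives $|\hat q_k-q_k|\le2|v_k-a_ke|$. In both cases,
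$$|\hat q_k-q_k|\le4\bar v_k+4a_k|e|\mathbf 1\{|e|\ge\rho\},\qquad \bar v_k=|v_k|\mathbf 1\{|v_k|\ge M_k/4\}.$$
The $\bar v_k$ are independent, with variances at most $5/4$. If $M_k\ge|S|$, then $E\bar v_k\le5/M_k\le5/|S|$. If $M_k\ge12R_k$, then $\bar v_k=0$. Since $(\sum_Sa_k)^2\le|S|I_S$, we get $E(\sum_Sa_k\bar v_k)^2\le27I_S$. Also $E(\sum_Sa_kv_k)^2\le5I_S/4$. The first claim follows.

For the second claim, sensor $k$ computes $\zeta_k=\hat q_k-a_k\tilde\theta$ itself. It sends an unbiased random rounding of $\zeta_k$ to a neighboring point of $\{0,\pm1,\pm2,\pm4,\dots\}$. As $|\zeta_k|\le M_k/2$, only $O(\log M_k)$ points occur. The new rounding errors are conditionally independent and centered, with variances at most $1+\zeta_k^2\le1+(v_k-a_ke)^2$. They add $O(1/I_S)$ to the MSE. ∎

A set of sensors can also supply its own pilot.

**Lemma 2.** *Any set $S$ of $n\ge1$ sensors can attain MSE $O(1/I_S)$ without feedback, using $O(\log(W/\sigma_1)+n\log n)$ bits.*

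*Proof:* If the three least noisy sensors contribute at least half of $I_S$, or $n\le3$, let the best sensor send $q_k$ in full and output $\sigma_kq_k$.

Otherwise, these three send $q_k$ in full, and $\tilde\theta$ is the median of their values $\sigma_kq_k$. Let $\sigma$ be the largest of their noise levels. The event $|e|\ge t$ requires two individual errors of size at least $t$, so $\Pr(|e|\ge t)\lesssim\sigma^4/t^4$. Apply Lemma 1 to the remaining sensors, with $M_k=n$ and $\rho=n\sigma/4$. Their total precision lies between $I_S/2$ and $n/\sigma^2$. Therefore
$$E[e^2\mathbf 1\{|e|\ge\rho\}]\lesssim\sigma^4/\rho^2\lesssim\sigma^2/n^2\lesssim1/I_S.\qquad∎$$

## IV. DISTRIBUTED ESTIMATION IN HETEROGENEOUS SENSOR NETWORKS

For a pair $p=(k,l)$ of the same type, with $k<l$, put $d_p=a_k-a_l\ge0$. Then
$$a_kx_k-a_lx_l=d_p\theta+(z_k-z_l).$$
The noise on the right is symmetric, however skewed the common law may be. Its center can therefore be found without measuring its tails. If the two noise levels are equal, the same subtraction also removes $\theta$.

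Let $P$ be a family of disjoint pairs of this kind, with $D_P=\sum_{p\in P}d_p^2>0$. The *pair procedure* is as follows.

1) Each sensor $k$ in a pair sends two random signs, with conditional means $\cos(a_kx_k/2)$ and $\sin(a_kx_k/2)$. Let $Z_k\in\{\pm1\pm i\}$ have these signs as its real and imaginary parts.
2) Given a pilot $\tilde\theta$, the fusion center computes
$$V_p=Z_k\overline{Z_l}\exp(-id_p\tilde\theta/2),\qquad \Phi=\frac2{D_P}\sum_pd_p\operatorname{Im}V_p,\qquad \Gamma=\frac1{D_P}\sum_pd_p^2\operatorname{Re}V_p .$$
3) It outputs $\hat\theta=\tilde\theta+\Phi/\Gamma'$, where $\Gamma'$ is the point of $[3/4,1]$ nearest to $\Gamma$.

The complete algorithm has an integer design budget $B'\ge8$. Let $S_0$ consist of the first $\min\{N,5\lceil\sqrt{B'}\rceil\}$ sensors. Take a set attaining $A(B')$, and remove the members of $S_0$ to obtain $S$. Take a family attaining $D(B')$, and remove the pairs meeting $S_0$ to obtain $P$. The algorithm selects one of three options in advance, according to which of $I_{S_0}$, $I_S$ and $D_P$ is largest:

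- (a) the scheme of Lemma 2 on $S_0$;
- (b) the single-sensor procedure on $S$, with $M_k=\min\{B',\lceil12R_k\rceil\}$, in its shorter form if feedback is available;
- (c) the pair procedure on $P$.

In options (b) and (c), $S_0$ is split into five equal groups. Each group runs the scheme of Lemma 2, and the pilot is the median of the five estimates.

**Theorem 1.** *There is a universal $C_0$ with the following property. In the model of Section II, with or without feedback, let $B\ge C_0\log(W/\sigma_1)$. For a suitable $B'$, the algorithm uses at most $B$ bits and only private randomness, and in every admissible case*
$$E(\hat\theta-\theta)^2\lesssim\frac1{A(B)+D(B)}.$$

*Proof:* We start with the error of the pair procedure.

**Lemma 3.** *If $d_p\le1/\sigma_*$ for all $p\in P$, and the pilot is independent of the messages from $P$, then the pair procedure satisfies*
$$E(\hat\theta-\theta)^2\lesssim\frac{1+Ee^2/\sigma_*^2}{D_P}+\frac{Ee^4}{\sigma_*^2}.$$

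*Proof:* Condition on $\tilde\theta$. The $V_p$ are independent and have modulus 2. Since $z_k-z_l$ is symmetric,
$$E[V_p\mid\tilde\theta]=\gamma_p\exp(-id_pe/2),\qquad\gamma_p=E\cos\frac{z_k-z_l}2\in[3/4,1].$$
The lower bound on $\gamma_p$ uses $\cos x\ge1-x^2/2$. Put $\gamma=\sum_pd_p^2\gamma_p/D_P$. From $|x-\sin x|\le x^2$ and $|1-\cos x|\le|x|$, we obtain
$$\big|E[\Phi\mid\tilde\theta]+\gamma e\big|\le\frac{e^2}{2\sigma_*},\qquad\big|E[\Gamma\mid\tilde\theta]-\gamma\big|\le\frac{|e|}{2\sigma_*}.$$
The conditional variances of $\Phi$ and $\Gamma$ are at most $16/D_P$ and $4/(\sigma_*^2D_P)$, respectively. Since $\gamma\in[3/4,1]$, we have $|\Gamma'-\gamma|\le|\Gamma-\gamma|$. Finally,
$$\hat\theta-\theta=\frac{(\Phi+\gamma e)+(\Gamma'-\gamma)e}{\Gamma'} .$$
Squaring and taking expectations proves the lemma. ∎

*Step 1: The pilot.* In options (b) and (c), $|S_0|=5\lceil\sqrt{B'}\rceil$. Let $\sigma_*$ be the largest noise level in $S_0$. By Lemma 2, the five independent estimates have MSE at most some $\varepsilon^2\lesssim\sigma_*^2/\sqrt{B'}$. Their median satisfies $\Pr(|e|>t)\le10(\varepsilon/t)^6$. Integrating gives
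$$Ee^4\lesssim\sigma_*^4/B',\qquad Ee^2\lesssim\sigma_*^2.\tag{3}$$

*Step 2: The three options.* Every sensor outside $S_0$ has $a_k\le1/\sigma_*$. Hence $I_S$ and $D_P$ are at most $B'/\sigma_*^2$.

Option (a) has MSE $O(1/I_{S_0})$ by Lemma 2. For option (b), note that $|S|\le B'$, and apply Lemma 1 with $\rho=\sigma_*$. Since $E[e^2\mathbf 1\{|e|\ge\sigma_*\}]\le Ee^4/\sigma_*^2$, (3) gives MSE $O(1/I_S)$. Option (c) has MSE $O(1/D_P)$ by Lemma 3 and (3).

Each removed pair $(k,l)$ has $k\in S_0$ and $d_p^2\le a_k^2$. Thus
$$A(B')+D(B')\le2I_{S_0}+I_S+D_P,$$
and the selected option has MSE $O(1/(A(B')+D(B')))$.

*Step 3: The budget.* The set $S_0$ uses $O(\log(W/\sigma_1)+\sqrt{B'}\log B')$ bits. A member of $S$ uses at most a constant times its price at budget $B'$, and a pair uses four bits. The total is at most $C_1(B'+\log(W/\sigma_1))$ for a universal $C_1\ge1$. Take $B'=\lfloor B/(2C_1)\rfloor$. If $C_0$ is large enough, then $B'\ge8$, $B'\asymp B$, and the total is at most $B$.

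Prices at budget $B'$ are no larger than at budget $B$, and each is at most $B'/2$. Greedy packing therefore splits any set feasible for $A(B)$ into at most $2B/B'+1$ sets feasible for $A(B')$. Likewise, a family feasible for $D(B)$ splits into $O(B/B')$ families feasible for $D(B')$. Hence $A(B)+D(B)\lesssim A(B')+D(B')$. ∎

One might hope to extract more by combining many sensors of a type, or by learning their common law. The next theorem rules this out. It also identifies what is lost by a poor choice of active sensors.

**Theorem 2.** *In the model of Section II, with or without feedback, consider any scheme with budget $B\ge8$ and active set $S$. Let $D[S]\le D(B)$ be the maximum in the definition of $D(B)$ restricted to pairs inside $S$. The worst admissible MSE of the scheme satisfies*
$$\sup E(\hat\theta-\theta)^2\gtrsim\frac1{A(B)+D[S]}.$$

*Proof:* We use the Hellinger distance, $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The distance $h$ is a metric, does not increase under processing, and bounds total variation. Its square is subadditive on product laws [15].

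The proof rests on a noise whose mean can be moved in a way that short messages hardly detect.

**Definition 2.** Let $R\ge8$, $\ell=\log\min\{R,B\}$ and $0\le t\le B^{-1/4}/8$. Put $J=\lceil\ell/4\rceil$, so that $2^{J-1}\le\min\{R,B\}^{1/4}$. For $1\le j\le J$, let
$$w_j=4^{-j}/J,\qquad\tau_j=2^{j+2}t\le1,\qquad U_j=\sum_{n=1}^j2^{n-2}\xi_n,$$
where the $\xi_n$ are independent fair signs. Let $U_0=0$ and $w_0=1-\sum_{j\ge1}w_j$.

To generate $T_\pm$, draw $j$ with probability $w_j$ and output $U_j$, with one change: if $j\ge1$, its last sign $\xi_j$ is given mean $\pm\tau_j$.

Then $ET_\pm=\pm t$ and $ET_+^2=ET_-^2\le1/12$. Also $|T_\pm|\le R^{1/4}\le R/4$.

Let $G$ be independent of $T_\pm$, with density $f(x)=\beta^{-1}\cos^2(\pi x/(2\beta))$ on $[-\beta,\beta]$. Its variance is $(1/3-2/\pi^2)\beta^2$. Choose $\beta$ so that this equals $1-\operatorname{Var}T_\pm$. Then $2.6<\beta<2.8$, and the variables
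$$z_\pm=G+T_\pm\mp t\tag{4}$$
have mean 0 and variance 1. Moreover, $|z_\pm|\le3+R/4\le5R/8$. Since $\|(\sqrt f)'\|_2=\pi/(2\beta)<1$, the laws of $G+y$ and $G$ satisfy
$$h(G+y,G)\le|y|\quad\text{for all real }y.\tag{5}$$

**Lemma 4.** *Let $\sigma\le W/R$. Consider any randomized $b$-bit quantizer with $b\ge1$, extended arbitrarily to the real line. Let $\mu_\pm^x$ be its output law on the input $x+\sigma(G+T_\pm)$.*

*(i) If $\theta_0$ is uniform on $[-W/4,W/4]$, then $E\,h^2(\mu_+^{\theta_0},\mu_-^{\theta_0})\lesssim t^2\min\{1,b/\ell\}$.*

*(ii) For every $x$, $h^2(\mu_+^x,\mu_-^x)\lesssim t^2\min\{1,b/\log\ell\}$.*

*Proof:* Let $p_j^x$ be the output law on the input $x+\sigma(G+U_j)$. With $s_j=2^{j-2}\sigma$, we have, for $j\ge1$,
$$p_j^x=\tfrac12\big(p_{j-1}^{x+s_j}+p_{j-1}^{x-s_j}\big).$$
Define
$$\Delta_j^x=\tfrac12\big(p_{j-1}^{x+s_j}-p_{j-1}^{x-s_j}\big),\qquad\chi_j(x)=\sum_m\frac{\Delta_j^x(m)^2}{p_j^x(m)},$$
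where $m$ ranges over messages and $0/0=0$. Since $|\Delta_j^x|\le p_j^x$, we have $\chi_j\le1$.

Now $\mu_\pm^x=p\pm\Delta$, where $p=\sum_{j\ge0}w_jp_j^x$ and $\Delta=\sum_{j\ge1}w_j\tau_j\Delta_j^x$. By the Cauchy–Schwarz inequality and $w_j\tau_j^2=16t^2/J$,
$$h^2(\mu_+^x,\mu_-^x)\le2\sum_m\frac{\Delta(m)^2}{p(m)}\le\frac{32t^2}J\sum_{j=1}^J\chi_j(x)\le32t^2.\tag{6}$$

For (i), let $H_j(x)\in[0,b]$ be the entropy of $p_j^x$. Apply the inequality $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$ with $y=\Delta_j^x(m)/p_j^x(m)$. This gives
$$\chi_j(x)\le2\Big[H_j(x)-\tfrac12H_{j-1}(x+s_j)-\tfrac12H_{j-1}(x-s_j)\Big].$$
Let $X_J$ be uniform on $[-W/2,W/2]$, and let $X_{j-1}=X_j\pm s_j$ with independent fair signs. Since $\sum_js_j\le W/4$, every $X_j$ has density $1/W$ on $[-W/4,W/4]$. This is half the density of $\theta_0$. Hence
$$\sum_{j=1}^JE\chi_j(\theta_0)\le2\sum_{j=1}^JE\chi_j(X_j)\le4\sum_{j=1}^J\big[EH_j(X_j)-EH_{j-1}(X_{j-1})\big]\le4b.$$
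With (6) and $J\ge\ell/4$, this proves (i).

For (ii), fix $m$ and write $p_j=p_j^x(m)\le1$. Then $|\Delta(m)|\le(4t/J)\sum_{j\ge1}2^{-j}p_j$, and
$$\Big(\sum_{j\ge1}2^{-j}p_j\Big)^2\le2\sum_{j\ge1}2^{-j}p_j\sum_{n\ge j}2^{-n}\le4\sum_{j\ge1}4^{-j}p_j\le4Jp(m).$$
Thus $\Delta(m)^2/p(m)\le64t^2/J$ for each of the $2^b$ messages. By (6), $h^2\lesssim t^2\min\{1,2^b/\ell\}$. Finally, $2^b/\ell\le2b/\log\ell$ when $1\le b\le\log\ell$. ∎

We return to the theorem. Write $A=A(B)$ and $F=A+D[S]$.

*Step 1: A center for each type.* Let $n_1=\lfloor B/\log B\rfloor\ge\sqrt B/4$. Every price is at most $\log B$, so the sensors with index at most $n_1$ have total precision at most $A$.

For each type, let $u$ be a median of the values $a_k$ of its active sensors with $k>n_1$. Put $u=0$ if there are none. Write $u_k$ for the value attached to the type of $k$. If $u_k>0$, then $u_k\le a_{n_1}$. Consequently,
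$$u_k^2\le A/n_1\le4F/\sqrt B.\tag{7}$$

Within each type, pair the largest of these values with the smallest, the second largest with the second smallest, and so on. The median lies between the members of each pair, so
$$(a_k-u)^2+(a_l-u)^2\le(a_k-a_l)^2 .$$
An unpaired value equals $u$. For $k\le n_1$, we have $0\le a_k-u_k\le a_k$. Summing gives
$$\sum_{k\in S}(a_k-u_k)^2\le D[S]+A=F.\tag{8}$$

*Step 2: Two hypotheses.* Let $\delta=\kappa/\sqrt F$, where $0<\kappa\le1/16$ is a universal constant chosen below. Draw $\theta_0$ uniformly from $[-W/4,W/4]$. Under hypothesis $\pm$, let $\theta=\theta_0\pm\delta$. Give each type the law of $z_\pm$ in (4), with its own $R$ and with $t=u\delta$. By (7), this $t$ is in the range of Definition 2.

Since $A\ge a_1^2$, we have $\delta\le\sigma_1\le W/8$. Thus $|x_k|\le W/4+W/8+5W/8=W$ for every sensor, and both hypotheses are admissible. The observation of sensor $k$ has the law of
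$$\theta_0+\sigma_k\big(G\pm(a_k-u_k)\delta+T_\pm\big).$$

Fix the shared randomness and, in the feedback setting, the earlier messages. Let $h_k$ be the Hellinger distance between the two laws of the message of sensor $k$. By (5) and the triangle inequality,
$$h_k\le2|a_k-u_k|\delta+h(\mu_+^{\theta_0},\mu_-^{\theta_0}).$$
Put $\pi_k=\min\{1,b_k/c_k\}$. Lemma 4 and $u_k^2\le2a_k^2+2(a_k-u_k)^2$ now give
$$h_k^2\lesssim\delta^2\big[(a_k-u_k)^2+\pi_ka_k^2\big].\tag{9}$$
Without feedback, (9) holds on average over $\theta_0$. With feedback, it holds for every $\theta_0$ and every history.

*Step 3: Combining the messages.* We have $\sum_k\pi_kc_k\le B$, so $(\pi_k)$ is feasible for the fractional relaxation of the knapsack problem defining $A$. That relaxation has an optimum with at most one fractional item, and every item fits by itself. Hence $\sum_k\pi_ka_k^2\le2A$. By (8), the bounds in (9) sum over $S$ to $O(\delta^2F)=O(\kappa^2)$.

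Let $h_{\rm all}$ be the distance between the two laws of the complete transcript, given $\theta_0$ and the shared randomness. Without feedback the messages are independent, so $Eh_{\rm all}^2\lesssim\kappa^2$.

With feedback, let $\omega_k$ be the bound on $h_k^2$ in (9), which is uniform over histories. Summing out the messages from last to first shows that the affinity $1-h_{\rm all}^2/2$ is at least
$$\prod_{k\in S}(1-\omega_k/2)_+\ge1-\tfrac12\sum_{k\in S}\omega_k .$$
Again $Eh_{\rm all}^2\lesssim\kappa^2$.

Choose $\kappa$ so that $Eh_{\rm all}\le1/2$. For any estimate, the squared errors at $\theta_0+\delta$ and $\theta_0-\delta$ sum to at least $2\delta^2$. The MSE averaged over the two hypotheses and over $\theta_0$ is therefore at least
$$\delta^2(1-Eh_{\rm all})\ge\frac{\kappa^2}{2F}.\qquad∎$$

## V. EXAMPLES

Throughout this section $B\ge C_0\log(W/\sigma_1)$, with $C_0$ a sufficiently large universal constant.

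### A. Networks with Two Noise Levels

Take $2B$ sensors of one type. The first $B$ have noise level $\sigma\le W/64$. The others have level $r\sigma$, where $1\le r\le\sqrt{W/\sigma}$. Let $L=\log\min\{W/\sigma,B\}$.

**Corollary 1.** *In this network, without feedback,*
$$\mathrm{MSE}^*(B)\asymp\frac{\sigma^2}{B}\Big[\frac1L+\Big(1-\frac1r\Big)^2\Big]^{-1}.$$
*Any scheme that activates only sensors of level $\sigma$ has worst-case MSE $\gtrsim\sigma^2L/B$ without feedback, and $\gtrsim\sigma^2(\log L)/B$ with feedback.*

*Proof:* Here $L/2\le\ell_k\le L$, $A(B)=\lfloor B/c_1\rfloor/\sigma^2$ and $D(B)=\lfloor B/2\rfloor(1-1/r)^2/\sigma^2$. If all active sensors have level $\sigma$, then $D[S]=0$. Apply Theorems 1 and 2. ∎

Without feedback, raising $r$ from 1 to 2 thus lowers the minimax MSE from order $\sigma^2L/B$ to order $\sigma^2/B$. No scheme that selects the least noisy sensors can match this as $L$ grows, even with feedback. The gain persists at $r=\sqrt{W/\sigma}$, where the noisy sensors carry less than a fraction $\sigma/W$ of the BLUE weight.

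Both the shared law and the bit constraint are needed for this effect. If all types are distinct, then $D(B)=0$. If a budget can pay for every sensor, then $A(B)=\sum_ka_k^2\ge D(B)$.

**Corollary 2.** *For every network of Section II, with or without feedback, the bound $E_0$ of [1] satisfies $E_0/\mathrm{MSE}^*(B)\lesssim\log(W/\sigma_1)$. The network above with $r\ge2$ attains this order without feedback.*

*Proof:* By (2), either $K^{opt}=N$ or $K^{opt}\gtrsim B/\log(W/\sigma_1)$. Since the $a_k$ are nonincreasing,
$$A(B)+D(B)\le2\sum_{k\le\min\{B,N\}}a_k^2\lesssim\frac{\log(W/\sigma_1)}{E_0}.$$
Theorem 2 gives the first claim. In the example, (2) gives $E_0\asymp\sigma^2\log(W/\sigma)/B$, while $\mathrm{MSE}^*(B)\asymp\sigma^2/B$. ∎

### B. Nearly Homogeneous Networks

The simulations of [1] measure heterogeneity by a normalized deviation of the noise variances. Let $\alpha$ be the standard deviation of the numbers $\sigma_k^2$ divided by their mean.

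**Corollary 3.** *Take $N=B$ sensors of one type with $\sigma\le\sigma_k\le2\sigma\le W/8$, and let $L=\log\min\{W/\sigma,B\}$. Without feedback,*
$$\mathrm{MSE}^*(B)\asymp\frac{\sigma^2}{B(\alpha^2+1/L)}.$$
*With feedback, the same formula holds with $\log L$ in place of $L$.*

*Proof:* Let $\bar a$ be the mean of the $a_k$. The median pairing used for (8) gives $D(B)\ge\sum_k(a_k-\bar a)^2$, because the mean minimizes the sum of squared deviations. Conversely, $(a_k-a_l)^2\le2(a_k-\bar a)^2+2(a_l-\bar a)^2$ gives $D(B)\le2\sum_k(a_k-\bar a)^2$.

On the given range, $|a_k-a_l|\asymp|\sigma_k^2-\sigma_l^2|/\sigma^3$. Writing variances as averages of squared differences yields $D(B)\asymp B\alpha^2/\sigma^2$. Finally, $\ell_k\asymp L$ and $A(B)\asymp B/(c_1\sigma^2)$. Apply (1). ∎

Without feedback, heterogeneity therefore improves the order of the MSE exactly when $\alpha\gg L^{-1/2}$.

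### C. Imperfectly Known Noise Levels

The pair procedure uses the ratios of the noise levels. Errors in these ratios cost only logarithmically many bits.

**Proposition 1.** *Suppose that $x_k=\theta+(1+\eta_k)\sigma_kz_k\in[-W,W]$, with unknown constants $|\eta_k|\le\eta$ and a known $\eta\le1/2$. Put $\Lambda=\log(2+\eta\sqrt B)$. Some $B$-bit scheme without feedback has MSE $O(\Lambda/D(B))$.*

*Proof:* Lemma 2 and (3) use only independence, the range of the observations and the variance bounds, so they remain valid. Take $B'$ to be a sufficiently small constant multiple of $B$. From a family attaining $D(B)$, keep the $\lfloor B'/\Lambda\rfloor$ pairs with the largest $d_p$, or all of them if there are fewer. The sum of their $d_p^2$ is $\gtrsim D(B)/\Lambda$. If the pairs meeting $S_0$ carry half of this sum, option (a) suffices. Otherwise, let $P$ consist of the remaining pairs.

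Put $M=4+\eta\sqrt B$. In the pair procedure, replace the divisor 2 in the phases and the factor 2 in $\Phi$ by $M$. Replace each sign by an unbiased rounding to a grid in $[-1,1]$ of step at most $1/M$. Each pair now costs $O(\Lambda)$ bits, so the budget is met.

For $p=(k,l)$, let $v=z_k-z_l$ and $w=\eta_kz_k-\eta_lz_l$. Then $|V_p|\le2$ and $|V_p-1|\lesssim(1+|v+w-d_pe|)/M$. Hence
$$\operatorname{Var}(\Phi\mid\tilde\theta)\lesssim(1+e^2/\sigma_*^2)/D_P,$$
and the variance bound for $\Gamma$ is unchanged.

The factor $\gamma_p=E\exp(i(v+w)/M)$ is now complex, with real part in $[3/4,1]$. Since $v$ is symmetric and $Ew=0$,
$$|\operatorname{Im}\gamma_p|=\Big|E\Big[\sin\frac{v+w}M-\sin\frac vM-\frac wM\Big]\Big|\le\frac{E\big[|w|(|v|+|w|)\big]}{M^2}\lesssim\frac\eta{M^2}.$$
Define $\gamma$ using $\operatorname{Re}\gamma_p$. The conditional bias of $\Gamma$ is still $O(|e|/\sigma_*)$. That of $\Phi$ gains a term of order at most
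$$\frac{\eta\sum_pd_p}{MD_P}\le\frac{\eta\sqrt B}{M\sqrt{D_P}}\le\frac1{\sqrt{D_P}} .$$
The bound of Lemma 3 follows as before, and (3) gives MSE $O(1/D_P)$. ∎

In particular, relative errors of order $B^{-1/2}$ preserve the full gain of Corollary 1. We do not claim a matching lower bound in $\eta$.

## VI. CONCLUSIONS

For independent noises with known levels at most $W/8$, preassigned message lengths, and budgets above a constant multiple of $\log(W/\sigma_1)$, formula (1) gives the minimax MSE within universal constants. A single sensor contributes $1/\sigma_k^2$ at a logarithmic price, or at a doubly logarithmic price with feedback. Two sensors of the same type contribute $(1/\sigma_k-1/\sigma_l)^2$ for four bits, and no scheme improves on these two mechanisms by more than a constant factor. When sensors share an unknown noise shape, sensor selection should therefore take account of the spread of the noise levels as well as their size.
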